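# A Sharp Threshold for the Complexity of Statistical Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kilian and Naor proved that, for some small constant $\epsilon>0$, it is NP-hard to tell a consistent set of pairwise statistics over Boolean variables from one that every distribution misses by more than $\epsilon$. We determine the best constant. It is an explicit Gaussian probability, $\epsilon^*\approx 0.0569$.

For every $\epsilon<\epsilon^*$ the problem is NP-hard, even when all pairwise statistics are supplied and the consistent case is exactly consistent. For every $\epsilon>\epsilon^*$ it is solvable in polynomial time. The weighted problem has the same threshold, and for unbiased variables the threshold drops to $\epsilon_0\approx 0.0526$.

The hardness proof builds unique games whose local statistics can be computed exactly without knowing a solution. It uses a gadget from OpenAI's recent preprint proving the Unique Games Conjecture. The algorithm rests on a new inequality for the bivariate normal distribution.

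## 1 Introduction

### 1.1 How large an inconsistency can go unnoticed?

Suppose we are handed the joint probabilities of every pair among $n$ Boolean variables. Before reasoning from these numbers, we would like to know that some distribution produces them. Deciding this exactly is intractable, so we may settle for a procedure that accepts all genuine statistics and rejects those that are badly wrong.

The usefulness of such a procedure depends on what "badly" has to mean. We show that the boundary lies at about 5.69 percentage points. Larger errors can be detected efficiently, and smaller ones in general cannot, unless P = NP.

### 1.2 Previous work

Exact consistency of pairwise statistics is NP-hard, by results of Pitowsky [20] and of Koller and Megiddo [18]. See [6] for recent work on related exact problems. Kilian and Naor [17] introduced the approximate problem. Using the zero-knowledge PCP's of Dwork et al. [8], they proved it NP-hard for an unspecified constant $\epsilon>0$, even when every pairwise event is given a probability. They remark that their constant is small and ask for a different argument that might improve it. We know of no earlier determination of the optimal constant.

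Sharp thresholds are known for the related problem of *optimizing* over assignments. They come from semidefinite programming [10] and reductions from Unique Games [13, 2, 21], whose hardness was recently proved by OpenAI [19]. These results do not by themselves give ours. An optimization reduction promises that a good assignment exists. We must write down all the pairwise probabilities of a distribution on such assignments, exactly, without being able to find one.

Our rounding procedure is that of Raghavendra and Tan [22]. The pair distribution that turns out to be extremal was used by Austrin and Stanković [3] for cut problems with cardinality constraints. For biased variables, locating the worst case of a rounding procedure often requires computer assistance, as in [5]. Here we locate it analytically.

### 1.3 Approximate consistency and the threshold

We follow the terminology of [17].

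**Definition 1** A *$k$-simple constraint* assigns a rational probability $S(E)$ to an event $E$ that fixes the values of at most $k$ of the Boolean variables $X_1,\dots,X_n$. A set $S$ of such constraints is *$k$-complete* if it assigns a probability to every such event. It is *unbiased* if it contains $\Pr[X_i=1]=\frac12$ for every $i$.

**Definition 2** $S$ is *consistent* if some distribution $\mathcal P$ meets all its constraints. It is *$\epsilon$-inconsistent* if every $\mathcal P$ has
$$\max_{E\in S}|\mathcal P(E)-S(E)|>\epsilon .$$
Given nonnegative weights $\omega(E)$ of total 1, it is *$\epsilon$-inconsistent weighted by $\omega$* if every $\mathcal P$ has
$$\sum_{E\in S}\omega(E)\,|\mathcal P(E)-S(E)|>\epsilon .$$

Weighted $\epsilon$-inconsistency implies $\epsilon$-inconsistency. It therefore suffices to prove hardness for the weighted problem and to give an algorithm for the unweighted one.

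Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Write $\Phi_\rho(a,b)=\Pr[G\le a,\ G'\le b]$, where $G,G'$ are jointly normal standard variables with correlation $\rho$. Put
$$\Gamma_s(p)=\Phi_{-s}\big(\Phi^{-1}(p),\Phi^{-1}(p)\big),$$
$$\epsilon^*=\max_{0<p\le 1/2}\Gamma_{p/(1-p)}(p),\qquad 
\epsilon_0=\max_{0\le s\le1}\Big(\frac s4-\frac{\arcsin s}{2\pi}\Big).$$
Numerically, $\epsilon^*\approx0.0569$, attained near $p=0.425$, and $\epsilon_0\approx0.0526$. The proofs use the formulas and not these decimal values.

**Theorem 1** Fix $k\ge2$ and $0<\epsilon<\epsilon^*$. There is a deterministic polynomial-time reduction from 3SAT that outputs a $k$-complete set $S$ over Boolean variables, and weights $\omega$ supported on pairwise events, such that:

- if the formula is satisfiable, then $S$ is consistent;
- otherwise, $S$ is $\epsilon$-inconsistent weighted by $\omega$.

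**Theorem 2** Fix $\epsilon>\epsilon^*$. A deterministic polynomial-time algorithm distinguishes consistent sets of 2-simple Boolean constraints from $\epsilon$-inconsistent ones. For 2-complete sets the same holds with $\epsilon=\epsilon^*$.

**Theorem 3** For unbiased sets, Theorems 1 and 2 hold with $\epsilon_0$ in place of $\epsilon^*$.

The case $k=2$ gives the optimal form of Theorems 1 and 2 of [17]. Larger $k$ shows that the hardness survives when all statistics of any fixed order are supplied. We do not claim that $\epsilon^*$ is optimal for $k\ge3$.

### 1.4 Techniques used

As in [17], the statistics are the output of a zero-knowledge simulator. To reach the threshold, we carry the simulator through a reduction to unique games. Two points make this possible.

First, running the coordinates of a parallel repetition on independent proofs amplifies soundness without weakening zero knowledge. This gives simulatable linear equations with optimal parameters.

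Second, the passage from linear equations to unique games can be made *local*: each honest label depends on a bounded number of variables. The statement of the Unique Games Theorem does not include this property. We therefore define a variant of the game in [19] and analyze it, quoting from [19] only its latent alphabet gadget.

For the algorithm, the main task is to find the $2\times2$ table that Gaussian rounding distorts the most. We show that the worst table has equal marginals and an empty cell.

### 1.5 Intuition

Take two disjoint events, each of probability $p<\frac12$. Their correlation is $-p/(1-p)$. Now imitate them by thresholding two Gaussians with that correlation, choosing the thresholds so that each event keeps probability $p$. The imitations overlap, with probability $\Gamma_{p/(1-p)}(p)$.

Theorem 2 says that no table is imitated worse than the worst of these. Theorem 1 builds statistics in which many pairs of events are claimed to be almost disjoint. If the formula is unsatisfiable, no distribution comes noticeably closer to these claims than the Gaussian imitation does.

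### Outline of the paper

Section 2 constructs simulatable linear equations, and Section 3 turns them into unique games. Section 4 adds a two-bit test and proves the hardness results. Section 5 gives the algorithm and its analysis.

## 2 Zero-knowledge PCP's and linear equations

**Definition 3** Consider a polynomial-time reduction from 3SAT to a constraint problem over alphabets of constant size. It is *$d$-simulatable* if it comes with a deterministic polynomial-time *simulator* as follows.

- Given the formula and at most $d$ variables of the new instance, the simulator outputs a rational distribution on their values.
- If the formula is satisfiable, there is a single random assignment, called *honest*, whose marginals are exactly these outputs.

Suppose a further reduction makes each new honest value an explicit function of at most $D$ old ones. Then it turns a $dD$-simulatable reduction into a $d$-simulatable one.

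The *value* of an instance is the largest total weight of constraints that one assignment satisfies; weights always sum to 1. A *projection game* is a bipartite instance in which each constraint requires the right label to be a given function of the left label. We use two standard results.

**Proposition 4** [Rao [23]] There is an absolute constant $c_0>0$ such that, if a projection game has value at most $1-\theta$, its $t$-fold parallel repetition has value at most $\exp(-c_0\theta^2t)$.

**Proposition 5** [Håstad [12], Section 5] For every $\xi>0$ there is $\zeta>0$ such that projection games over any fixed alphabets reduce in polynomial time to weighted systems of equations $x_{e,1}+x_{e,2}+x_{e,3}=c_e$ over $\mathbb F_2$, with the following properties. Each variable is an entry of the long code of one vertex, and so is an explicit function of that vertex's label. A labeling satisfying the whole game gives an assignment satisfying weight at least $1-\xi$. If the game has value at most $\zeta$, the system has value at most $\frac34$.

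**Lemma 6** For every $\xi>0$ and $d$ there is a $d$-simulatable reduction from 3SAT to such systems of equations. Every honest assignment satisfies weight at least $1-\xi$, and unsatisfiable formulas give value at most $\frac34$.

**Proof:** Let $d'=4d$. We first obtain a $d'$-simulatable reduction with perfect completeness and a gap that depends on $d'$. Such a reduction is due to Dwork et al. [8] (see [17, Section 4]). We include a construction to make the exactness of the simulator clear.

By the PCP theorem [1], start with a 3CNF formula that is either satisfiable or has value bounded away from 1. We may assume that each clause has three distinct variables. Write each variable as a sum of $d'+1$ shares over $\mathbb F_2$. Shares of its negation are obtained by complementing the first share.

A clause says that the product of its three negated literals is zero. Expanding the product gives $\sum_a m_a=0$, where each of the $(d'+1)^3$ terms $m_a$ involves one share of each of the three variables.

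For each clause, introduce a binary matrix with one row per term and $d'+1$ columns, together with all partial sums along its rows and columns. Require that the partial sums are correct, that row $a$ sums to $m_a$, and that every column sums to zero. These are $O_{d'}(1)$ constraints of arity at most 4, and together they imply the clause. So an unsatisfiable formula gives value at most $1-\theta$, for some $\theta=\theta(d')>0$.

The honest assignment uses uniformly random shares of a satisfying assignment. Given the shares, the matrices are independent and uniform subject to their row and column sums.

Any $d'$ variables are determined by at most $d'$ objects, each a share, a row or a column. Mark the shares that are read or that occur in $m_a$ for a row $a$ that is read. At most $d'$ shares of each variable are marked, so the marked shares are uniform and independent.

Given all the shares, the distribution of the rows and columns read in a matrix depends only on the terms $m_a$ of the rows read. Indeed, let $m,m'$ be two vectors of row sums, each of total zero, that agree on those rows. Adding $m+m'$ to an unread column is a bijection between the corresponding sets of matrices, and it preserves everything read. Thus the simulator can draw the marked shares, complete the row sums to any vector of total zero, and draw the matrices. It computes the resulting distribution by a constant-size enumeration.

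Now form the projection game that asks for a satisfying assignment to a random constraint and for the value of a random variable in it. On unsatisfiable formulas its value is at most $1-\theta/4$. Repeat it in parallel until the value is at most the $\zeta$ of Proposition 5.

In the honest labeling of the repeated game, use an *independent* honest assignment in each coordinate. All constraints are still satisfied. Any $d$ vertices involve at most $4d=d'$ variables of each assignment. Their labels are therefore simulated by a product of the distributions above, however many repetitions were needed. Proposition 5 completes the proof. $\square$

## 3 Zero-knowledge unique games

A *unique game* is a projection game whose constraints are permutations. The game below, the passage to uniform noise, and the erasure argument are adapted from OpenAI [19]. The use of sparse projections and of coordinates where the advice vanishes goes back to [16, 14]. Our analysis is shortened by restricting to a single direction $h$ of the alphabet.

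### 3.1 The game

**Proposition 7** [Latent alphabet gadget, [19]] For every $p_*>0$ there is $r_*$ such that, for all large $\ell$, there are a finite binary vector space $V\supseteq K=\mathbb F_2^\ell$, a map $C:V\to K$ and a rational distribution $\nu$ on $V$ with these properties.

1. $C(v+\kappa)=C(v)+\kappa$ for all $v\in V$ and $\kappa\in K$.
2. $\Pr[C(v+a)\ne C(v)]\le p_*$ for independent uniform $v$ and $a\sim\nu$.
3. If the restrictions to $K$ of a family of linear functionals on $V$ have rank at least $r_*$, then with probability at least $\frac18$ some member of the family is nonzero on $a\sim\nu$.

We also need the expansion theorem of Khot, Minzer and Safra [15], in the matrix form of [4]; see also [9, Theorem 1.6]. An *$r$-slice* of $\mathbb F_2^{\ell\times N}$ is a nonempty set $\{M: AM=A',\ MY=Y'\}$, where $A$ has at most $r$ rows and $Y$ has at most $r$ columns.

**Proposition 8** For every $\beta>0$ there are $\alpha>0$ and $r$ such that the following holds for all large $\ell$ and all $N$ large in terms of $\ell$. If $Z\subseteq\mathbb F_2^{\ell\times N}$ is nonempty and
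$$\Pr_{M\in Z,\ a\in\mathbb F_2^\ell,\ y\in\mathbb F_2^N}[M+ay^{\mathsf T}\in Z]\ge\beta,$$
then $Z$ has density at least $\alpha$ in some $r$-slice.

Fix a gadget and a constant $n$, and let $N=3n$. Let $U=(e_1,\dots,e_n)$ be a tuple of equations, and let $M=(M_{ij})\in V^N$, where $i\le n$ and $j\le3$. Let $\mu_i$ be the repeated entry of $M_i=(M_{i1},M_{i2},M_{i3})$ if there is one, and $M_{i3}$ otherwise. Define the $V$-valued affine form
$$P_{U,M}(x)=\sum_{i=1}^n\Big(c_{e_i}\mu_i+\sum_{j=1}^3x_{e_i,j}\,(M_{ij}+\mu_i)\Big).$$
It involves at most $2n$ variables and has three properties.

- (a) If $x$ satisfies all equations of $U$, then $P_{U,M}(x)=\sum_{i,j}x_{e_i,j}M_{ij}$.
- (b) Adding $\kappa\in K$ to all three entries of $M_i$ changes the form by the constant $c_{e_i}\kappa$.
- (c) If the entries of $M_i$ other than $M_{ij}$ are zero, the $i$th summand is $x_{e_i,j}M_{ij}$. It depends on $e_i$ only through that one variable.

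Each side of the game has a vertex for every class of these forms modulo constants in $K$. After choosing a representative of each class, a labeling of one side by $K$ is the same as a function $g$ on forms with $g(P+\kappa)=g(P)+\kappa$. Write $g_U(M)=g(P_{U,M})$.

The verifier draws $n$ independent equations $U$ according to their weights, a uniform $M\in V^N$, a uniform $y\in\mathbb F_2^N$, and $a\sim\nu$. Writing $ay=(y_{ij}a)$, it checks that the labelings $g,g'$ of the two sides satisfy
$$g_U(M)=g'_U(M+ay).$$
This is a unique game of polynomial size. An assignment $x$ gives the labeling $g(P)=g'(P)=C(P(x))$, in which each label depends on at most $2n$ variables.

### 3.2 Analysis of the game

**Lemma 9** For every $\eta>0$ one can choose the gadget, with $\ell$ arbitrarily large, and the constant $n$ so that the following hold. If $x$ satisfies weight at least $1-\eta/(2n)$ of the equations, its labeling is accepted with probability at least $1-\eta$. If the equations have value at most $\frac34$, the game has value at most $\frac{15}{16}$.

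**Proof:** Take $p_*=\eta/2$. Set $\beta=2^{-r_*-1}$, and take $\alpha,r$ from Proposition 8. Choose $\ell$ large, with $2^{r-\ell}\le\alpha/2$, and fix the gadget. Put
$$\gamma=\alpha\beta\,2^{-\ell^2-\ell r-2\ell-2}.$$
We will choose constants $u$, $b$ and $n$, in this order, large in terms of these data.

For completeness, $x$ satisfies all of $U$ with probability at least $1-\eta/2$. Let $x_U\in\mathbb F_2^N$ list its values on $U$. By (a), the verifier compares $C(Mx_U)$ with $C(Mx_U+(y\cdot x_U)a)$. These agree if $x_U=0$. Otherwise $Mx_U$ is uniform and independent of $a,y$, so they differ with probability at most $\eta/2$.

For soundness, suppose that the equations have value at most $\frac34$ and that some labeling is accepted with probability more than $\frac{15}{16}$.

*Step 1: uniform noise.* The characters of $V^N$ are indexed by tuples $(\lambda_{ij})$ of functionals on $V$. They are eigenvectors of the step $M\mapsto M+ay$, with eigenvalues
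$$\Pr_a[\lambda_{ij}(a)=0\text{ for all }i,j]\ge0.$$
The step is thus positive semidefinite, and by Cauchy–Schwarz we may assume $g=g'$.

Give each character the weight obtained by summing its squared Fourier coefficients over the indicators of the level sets of $g_U$, and averaging over $U$. The weights sum to 1, and the acceptance probability is the weighted mean of the eigenvalues. Characters whose restrictions to $K$ have rank at least $r_*$ have eigenvalue at most $\frac78$. They therefore carry less than half the weight.

If $a$ is instead uniform in $K$, a character of restricted rank $j$ has eigenvalue $2^{-j}$. Hence
$$\Pr_{U,M,y,\ a\in K}[g_U(M)=g_U(M+ay)]\ge2^{-r_*}=2\beta.\tag{1}$$

*Step 2: one direction.* Let $K_0\le K$ have codimension at most $r$. Call a coset $\Omega$ of $K_0^N$ in $V^N$ *rich* for $U$ if it contains an affine subspace $\Omega'$, of codimension at most $\ell r$ in $\Omega$, on an $\alpha$ fraction of which $g_U$ takes a single value. Let $\mathcal R_U$ be the union of all rich cosets, over all such $K_0$.

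The step in (1) stays inside a coset of $K^N$, which we identify with $\mathbb F_2^{\ell\times N}$. Inside this coset, let $Z$ be a level set of $g_U$ with $\mathcal R_U$ removed, and suppose $Z$ is nonempty. If $Z$ had density $\alpha$ in an $r$-slice, the coset of $(\ker A)^N$ containing that slice would be rich and would meet $Z$. This is impossible. By Proposition 8, the step stays in $Z$ with probability less than $\beta$. So (1) gives
$$2\beta\le\beta+2\Pr[M\in\mathcal R_U].$$
There are at most $2^{\ell^2}$ subspaces of $K$. For one of them, $K_0$, the coset $M+K_0^N$ is therefore rich with probability at least $\beta2^{-\ell^2-1}$.

Let $\Omega\supseteq\Omega'$ be such a rich coset, with popular value $\kappa$. Averaging over the characters $\chi$ of $K$,
$$\alpha\le\mathbb E_\chi\big[\chi(\kappa)\,\mathbb E_{\Omega'}\,\chi\circ g_U\big].$$
At most an $\alpha/2$ fraction of these characters are trivial on $K_0$. So there are $\chi$ and $h\in K_0$ with $\chi(h)=-1$ and $|\mathbb E_{\Omega'}\chi\circ g_U|\ge\alpha/2$. Expanding the indicator of $\Omega'$ shows that $\chi\circ g_U$ has a Fourier coefficient on $\Omega$ of magnitude at least $\alpha2^{-\ell r-1}$.

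Write $\|\psi\|$ for the largest magnitude of a Fourier coefficient of $\psi$. By the triangle inequality, $\|\psi\|$ is at most the average of the same quantity over the restrictions of $\psi$ to the cosets of any subspace. Apply this in $\Omega$ to the subspace $\{hy:y\in\mathbb F_2^N\}$. There are at most $2^{2\ell}$ pairs $(\chi,h)$, so one fixed pair with $\chi(h)=-1$ satisfies
$$\mathbb E_{U,M}\big\|\,y\mapsto\chi(g_U(M+hy))\,\big\|\ge\gamma.\tag{2}$$

*Step 3: blank positions.* Call position $i$ *blank* if $M_i\in\{0,h\}^3$. Positions are blank independently, with probability $(2/|V|)^3$, and adding $hy$ does not change which ones are. Choose $n$ so that there are at least $ub$ blank positions with probability at least $1-\gamma/2$. Let $I$ consist of the first $ub$ of them.

Use the restriction inequality again to confine $y$ to the positions in $I$. Discarding the case of too few blank positions, the average in (2) remains at least $\gamma/2$. Setting $M$ to zero on $I$ only translates the resulting function of $y$, which does not change its norm.

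Since $U$ is independent of $M$, we can now fix $M$, zero on $I$, and fix the equations outside $I$, so that
$$\mathbb E_W\|\psi_W\|\ge\gamma/2,\qquad\text{where }\ \psi_W(y)=\chi(g_U(M+hy)),\quad y\in(\mathbb F_2^3)^I.$$
Here $W$ is the tuple of $ub$ independent equations in the positions $I$.

Let $z(W)\in(\mathbb F_2^3)^I$ be a frequency attaining $\|\psi_W\|$. By (b), adding $(1,1,1)$ to $y_i$ multiplies $\psi_W$ by $(-1)^{c_{e_i}}$. Hence each triple $z(W)_i$ satisfies its equation $e_i$.

*Step 4: two provers.* Split $I$ into $u$ blocks of size $b$. In each block choose a uniform position $i$ and a uniform index $j\le3$, and call the whole choice $J$. Let $Y_J$ be the subspace of those $y$ whose chosen triples $y_i$ vanish outside the chosen index $j$.

Consider a uniform point of $Y_J$ for a random $J$. Its density with respect to the uniform distribution is
$$\prod_{\text{blocks}}\ \frac1b\sum_{i\in\text{block}}D(y_i),$$
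where $D$ is $4$ at zero, $\frac43$ at the three unit vectors, and $0$ elsewhere. Since $D$ has mean 1, for large $b$ this density is within $\gamma/4$ of 1 in $L^1$. Therefore
$$\mathbb E_{W,J}\Big|\mathbb E_{y\in Y_J}\psi_W(y)(-1)^{y\cdot z(W)}\Big|\ge\gamma/4.\tag{3}$$

Consider the game in which one prover gives a satisfying triple for a random equation, and the other gives the value of a random variable in it. Its value is at most $\frac{11}{12}$. We describe a strategy for its $u$-fold repetition.

Using shared randomness, the provers choose one position in each block and draw equations for all the other positions of $I$. They put their $u$ questions in the chosen positions. The first prover knows $W$ and answers according to $z(W)$. By (c), the second prover knows the restriction of $\psi_W$ to $Y_J$, as a function of one bit in each chosen position and three bits in every other. This prover draws a frequency of the restriction with probability equal to its squared coefficient, and answers with the bits in the chosen positions.

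They win whenever this frequency is the restriction of $z(W)$. By (3) and convexity, that has probability at least $\gamma^2/16$. For large $u$ this contradicts Proposition 4. $\square$

**Theorem 10** For all $\eta,\delta>0$ and $k$, there is a $k$-simulatable reduction from 3SAT to unique games over an alphabet of constant size $R\ge1/\delta$. Every honest labeling satisfies weight at least $1-\eta$, and unsatisfiable formulas give value at most $\delta$.

**Proof:** By Proposition 4, choose $t$ so that $t$-fold repetition reduces value $\frac{15}{16}$ to at most $\delta$, whatever the alphabet. Apply Lemma 9 with error $\eta/t$ and with $2^\ell\ge1/\delta$, and repeat the game $t$ times. Each honest label depends on at most $2nt$ variables of the linear system. The constants $n$ and $t$ do not depend on that system, so we may take it from Lemma 6 with $\xi=\eta/(2nt)$ and $d=2ntk$. $\square$

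## 4 Hardness with two-bit queries

### 4.1 The test

Fix rationals $p\in(0,\frac12]$ and $s\in(0,1)$ with $s\le p/(1-p)$. Let $Q$ be the distribution on pairs of bits in which each bit is 1 with probability $p$ and the correlation is $-s$. Thus
$$Q(1,1)=q:=p^2-sp(1-p)\ge0.$$
We prove hardness for every $\epsilon<\Gamma_s(p)-q$. Choose $\eta>0$ with
$$\Gamma_s(p)-q-7\eta>\epsilon.$$

We use the long-code reduction of [13], with biased bits as in [2, 3]. Take a unique game from Theorem 10, with $\delta$ to be fixed below. An edge $(v,w,\pi)$ is satisfied by a labeling $A$ if $A(w)=\pi(A(v))$. Introduce a Boolean variable $X_{w,z}$ for every right vertex $w$ and every $z\in\{0,1\}^R$. Define $\pi y$ by $(\pi y)_{\pi(i)}=y_i$.

The verifier proceeds as follows.

1. Draw a left vertex $v$ according to the edge weights, and then two independent edges $(v,w,\pi)$ and $(v,w',\pi')$ at $v$.
2. Draw $(y,y')\sim Q^R$.
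3. Read $X_{w,\pi y}$ and $X_{w',\pi'y'}$.

Each of the two bits read has the same probability $\mu$ of being 1. So the probabilities of reading $11$ and $00$ satisfy $\Pr[00]=\Pr[11]+1-2\mu$.

Put $c=\sqrt{(1+s)/(1-s)}$. Differentiating gives
$$\Gamma_s'(\mu)=2\Phi\big(c\,\Phi^{-1}(\mu)\big),\tag{4}$$
so $\Gamma_s$ is convex. Choose a rational $\lambda\in[0,1]$ within $\eta$ of $\Gamma_s'(p)/2$, taking $\lambda=\frac12$ when $p=\frac12$. Define the *score* of an assignment by
$$(1-\lambda)\Pr[11]+\lambda\Pr[00]=\Pr[11]+\lambda(1-2\mu).$$
The score is a weighted sum $\sum_E\omega(E)\mathcal P(E)$ of probabilities of events, with weights of total 1. Its coefficients are chosen so that changing $\mu$ gives a cheating assignment no real advantage.

### 4.2 Analysis of the test

Let $\mathrm{Inf}_i^{\le d}(f)$ be the sum of the squared $p$-biased Fourier coefficients of $f$ on sets of size at most $d$ that contain $i$.

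**Proposition 11** [Dinur, Mossel and Regev [7], Theorem 3.1] For $p,s,\eta$ as above there are $\tau>0$ and $d$ such that, for every $R$, every $f:\{0,1\}^R\to[0,1]$ with $\max_i\mathrm{Inf}_i^{\le d}(f)<\tau$ satisfies
$$\mathbb E_{(y,y')\sim Q^R}\,f(y)f(y')\ge\Gamma_s(\mathbb Ef)-\eta.$$

The theorem in [7] concerns symmetric Markov operators on a uniform alphabet. To get this form, split the values 0 and 1 into equiprobable symbols. The nontrivial eigenvalues are then $-s$ and possibly $0$, and the influences are unchanged.

**Lemma 12** An honest labeling $A$ gives an assignment $X_{w,z}=z_{A(w)}$ of score at most $q+\lambda(1-2p)+2\eta$. If the game has value at most $\delta\le\eta\tau^2/(4d)$, every assignment has score at least $\Gamma_s(p)+\lambda(1-2p)-4\eta$.

**Proof:** For the first claim, $\mu=p$. With probability at least $1-2\eta$ both edges are satisfied, and then the bits read are $(y_{A(v)},y'_{A(v)})\sim Q$. So $\Pr[11]\le q+2\eta$.

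For the second, put $f_w(z)=X_{w,z}$, and let $f_v(y)$ be the average of $f_w(\pi y)$ over the edges at $v$. Then
$$\Pr[11]=\mathbb E_v\mathbb E\,f_v(y)f_v(y'),\qquad \mu=\mathbb E_v\mathbb Ef_v.$$
Call $v$ *influential* if $\mathrm{Inf}_i^{\le d}(f_v)\ge\tau$ for some $i$, and label it with such an $i$. Influences are convex and at most 1, so at least a $\tau/2$ fraction of the edges at such a $v$ have $\mathrm{Inf}_{\pi(i)}^{\le d}(f_w)\ge\tau/2$.

Each $w$ has at most $2d/\tau$ coordinates of influence at least $\tau/2$. Label $w$ with a random one of them, if there are any. The expected value of this labeling is at least $\Pr[v\text{ is influential}]\,\tau^2/(4d)$. Hence $v$ is influential with probability at most $\eta$.

Proposition 11 and the convexity of $\Gamma_s$ now give
$$\Pr[11]\ge\Gamma_s(\mu)-2\eta\ge\Gamma_s(p)+2\lambda(\mu-p)-4\eta.$$
Adding $\lambda(1-2\mu)$ proves the claim. $\square$

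**Proof of Theorem 1:** By continuity, choose a rational $p<\frac12$ such that $s=p/(1-p)$ gives $\Gamma_s(p)>\epsilon$. For this choice $q=0$.

The two queries name the same variable with probability at most $\big(\sum_i\max_jQ(i,j)\big)^R$. The base is less than 1, because $Q(0,0)$ and $Q(0,1)$ are both positive. Take $\delta$ small enough for Lemma 12, and small enough that $R\ge1/\delta$ makes this probability at most $\eta$.

Each honest bit $X_{w,z}$ is a function of one label. Running the simulator of Theorem 10 on all sets of at most $k$ variables therefore produces a $k$-complete set $S$ in polynomial time. Compute its score $\sum_E\omega(E)S(E)$.

If this score exceeds $q+\lambda(1-2p)+2\eta$, the formula is unsatisfiable by Lemma 12. In that case output a fixed instance on two variables, which gives probability $\frac12$ to each one-variable event, and probability 0 and weight $\frac14$ to each of the four pairwise events. Every distribution has weighted error $\frac14>\epsilon$ on it.

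Otherwise output $S$. If the formula is satisfiable, $S$ lists the marginals of the honest distribution and so is consistent. If it is unsatisfiable, the lower bound of Lemma 12 holds for every distribution $\mathcal P$, by linearity. Thus
$$\sum_E\omega(E)\,|\mathcal P(E)-S(E)|\ge\Gamma_s(p)-q-6\eta.$$
Remove from $\omega$ the events in which the two queries coincide, and rescale the remaining weights to total 1. This loses at most $\eta$, so the sum still exceeds $\epsilon$. $\square$

**Proof of the hardness in Theorem 3:** Take $p=\frac12$. Sheppard's formula gives
$$\Gamma_s(\tfrac12)-q=\frac s4-\frac{\arcsin s}{2\pi},$$
which exceeds $\epsilon$ for a suitable rational $s$. Complement the entire honest assignment with probability $\frac12$, and symmetrize the simulator in the same way. The output is now unbiased. Since $\lambda=\frac12$, complementing does not change the score, and the rest of the proof is the same. $\square$

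## 5 On detecting inconsistencies above the threshold

### 5.1 The algorithm

A *pseudo-table* is a list of numbers $m_i$ and $m_{ij}=m_{ji}$, with $m_{ii}=m_i$, that satisfies two conditions:

- the matrix $\begin{pmatrix}1&(m_j)\\(m_i)&(m_{ij})\end{pmatrix}$ is positive semidefinite;
- for $i\ne j$, the numbers $m_{ij}$, $m_i-m_{ij}$, $m_j-m_{ij}$ and $1-m_i-m_j+m_{ij}$ are nonnegative.

We read these four numbers as the probabilities of the four events on $X_i,X_j$. The moments of any distribution form a pseudo-table.

**Lemma 13** For every pseudo-table there is a distribution that has the same one-variable marginals and differs from it by at most $\epsilon^*$ on every pairwise event. If all $m_i=\frac12$, the difference is at most $\epsilon_0$.

**Proof of Theorem 2 and of the algorithmic part of Theorem 3:** Fix a rational $\eta$ with $0<\eta\le\epsilon-\epsilon^*$. The pseudo-tables form a bounded convex set with an efficient separation procedure. This set contains a ball of inverse-polynomial radius around the moments of the uniform distribution. The ellipsoid method [11] therefore finds, in polynomial time, a pseudo-table whose largest deviation from $S$ is within $\eta$ of the minimum.

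Accept if this deviation is at most $\eta$. Consistent sets are accepted. By Lemma 13, every accepted set is within $\epsilon^*+\eta\le\epsilon$ of a distribution.

If $S$ is 2-complete, we can test exactly whether it is itself a pseudo-table, so no slack $\eta$ is needed. For unbiased sets, fix $m_i=\frac12$, optimize over the remaining coordinates, and use $\epsilon_0$. $\square$

The distribution in Lemma 13 is obtained by the rounding of [22]. Variables with $m_i\in\{0,1\}$ are set to constants, which reproduces all their pairwise tables. For the others, the covariance matrix $(m_{ij}-m_im_j)$ is positive semidefinite. Draw standard Gaussians $G_i$ with the corresponding correlation matrix, and set $X_i=1$ exactly when $G_i\le\Phi^{-1}(m_i)$.

The marginals are preserved, so the four events of a pair all have the same absolute error. Complementing one variable if necessary, let the pair have marginals $\Phi(a),\Phi(b)$ and correlation $-s$, where $0\le s\le1$. Put $\sigma(x)=\sqrt{\Phi(x)\Phi(-x)}$. The error on the event $11$ is
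$$F(a,b,s)=\Phi_{-s}(a,b)-\Phi(a)\Phi(b)+s\,\sigma(a)\sigma(b).$$
Nonnegativity of the pseudo-table implies that $(a,b,s)$ is *admissible*, meaning that
$$s\,\sigma(a)\sigma(b)\le\min\{\Phi(a)\Phi(b),\ \Phi(-a)\Phi(-b)\}.\tag{5}$$
It remains to show that $0\le F\le\epsilon^*$ on admissible triples.

### 5.2 Analysis of the rounding

We use two classical formulas. The first is the Hermite expansion
$$\Phi_{-s}(a,b)-\Phi(a)\Phi(b)=\sum_{j\ge1}(-s)^jc_j(a)c_j(b),\tag{6}$$
in which $\sum_{j\ge1}c_j(x)^2=\sigma(x)^2$ and $c_1(x)^2=\varphi(x)^2$. By Cauchy–Schwarz, it gives $F\ge0$.

The second says that the derivative of $\Phi_\rho(a,b)$ in $\rho$ is the bivariate normal density. With $a=m+h$ and $b=m-h$, it gives $F=s\,\sigma(a)\sigma(b)-B(m,h,s)$, where
$$B(m,h,s)=\frac1{2\pi}\int_0^s\exp\Big(-\frac{m^2}{1-u}-\frac{h^2}{1+u}\Big)\frac{du}{\sqrt{1-u^2}}.\tag{7}$$
In particular, $F(-a,-b,s)=F(a,b,s)$, and $F(0,0,s)=\frac s4-\frac{\arcsin s}{2\pi}\le\epsilon_0$.

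We treat equal marginals first.

**Lemma 14** If $(x,x,s)$ is admissible, then $F(x,x,s)\le\epsilon^*$. Moreover, $\epsilon^*>0.051$.

**Proof:** By symmetry, take $x\ge0$ and consider $F(-x,-x,s)$. Put $p=\Phi(-x)$ and $\Psi(x)=2\Phi(x)-1=1-2p$. Admissibility says that $s\le p/(1-p)$, or equivalently
$$\Psi(x)\le\frac{1-s}{1+s}.$$
When equality holds, $F=\Gamma_{p/(1-p)}(p)\le\epsilon^*$. This covers $s=1$.

Suppose $\frac25\le s<1$. We show that $F$ is nondecreasing in $x$ throughout the admissible range. By (4), its derivative is
$$\varphi(x)\big(\Psi(cx)-(1+s)\Psi(x)\big),\qquad c=\sqrt{\tfrac{1+s}{1-s}}.$$
We have $\Psi(x)\le\frac37<\Psi(0.6)$. Concavity of $\Psi$ on $[0,\infty)$ then gives $x\le\frac75\Psi(x)\le1-s$.

Under a decreasing density on $[0,x]$, the mean of $v^2$ is at most $x^2/3$. So Jensen's inequality gives
$$\Psi(cx)=2c\int_0^x\varphi(v)\,e^{-(c^2-1)v^2/2}\,dv\ \ge\ c\,\Psi(x)\exp\Big(-\frac{sx^2}{3(1-s)}\Big).$$
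Since $x\le1-s$ and $s\ge\frac25$,
$$\frac{sx^2}{3(1-s)}\le\frac{s(1-s)}3\le\frac{s^2}2.$$
Finally, $c\,e^{-s^2/2}\ge c\sqrt{1-s^2}=1+s$. The derivative is therefore nonnegative, and $F\le\epsilon^*$ for these $s$. In particular,
$$\epsilon^*\ge F\big(0,0,1/\sqrt2\big)=\frac{\sqrt2-1}8>0.051.$$

Now suppose $s\le\frac25$. By (6),
$$F(x,x,s)=\sum_{j\ge2}\big(s+(-s)^j\big)c_j(x)^2\le(s+s^2)\big(\sigma(x)^2-\varphi(x)^2\big).$$
The last factor has derivative $\varphi(x)(2x\varphi(x)-\Psi(x))\le0$ for $x\ge0$. Hence
$$F\le0.56\Big(\frac14-\frac1{2\pi}\Big)<0.051<\epsilon^*.\qquad\square$$

The next lemma reduces the general case to this one, by averaging the two thresholds.

**Lemma 15** Let $a=m+h$ and $b=m-h$, with $|m|\le1$. If $(a,b,s)$ is admissible, then so is $(m,m,s)$, and $F(a,b,s)\le F(m,m,s)$.

**Proof:** We may assume $m,h\ge0$. Let $u$ have density $\frac2\pi(1-u^2)^{-1/2}$ on $[0,1]$. Put $t=1/(1+u)\in[\frac12,1]$ and $f(y)=\mathbb E\,e^{-ty}$. Since $\Phi_{-1}(h,-h)=0$, we have $B(0,h,1)=\sigma(h)^2$. Thus, for every real $v$,
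$$4\sigma(v)^2=f(v^2).\tag{8}$$
Direct integration gives
$$\mathbb E\big[t\,\mathbf 1_{u\le s}\big]=\frac2\pi\Big(1-\sqrt{\frac{1-s}{1+s}}\Big)\le\frac2\pi s,\qquad \mathbb E\,t=\frac2\pi.\tag{9}$$

*Admissibility.* Let $L(v)=\log(\Phi(v)/\Phi(-v))$, an odd increasing function. Condition (5) reads $s\le\exp(-|L(a)+L(b)|/2)$. By (8), $L'=\varphi/\sigma^2$ is proportional to $1/\mathbb E\,e^{-(t-1/2)v^2}$, which increases with $|v|$. Hence $L(m+h)+L(m-h)$ is nondecreasing in $h\ge0$. It follows that $L(a)+L(b)\ge2L(m)\ge0$, so $(m,m,s)$ is admissible.

Now put $x=m^2\le1$ and $y=h^2$. We compare both terms of $F$ with the quantity
$$\Delta=e^{-x}\big(1-f(y)\big).$$

*The integral term.* For $v\ge0$, the factor $e^{-tv}$ increases with $u$. Reweighting by it can only reduce the relative mass of $\{u\le s\}$, so (9) implies
$$\mathbb E\big[te^{-tv}\mathbf 1_{u\le s}\big]\le s\,\mathbb E\big[te^{-tv}\big].$$
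Integrating over $0\le v\le y$ gives $\mathbb E[(1-e^{-ty})\mathbf 1_{u\le s}]\le s(1-f(y))$. Since $e^{-x/(1-u)}\le e^{-x}$, formula (7) yields
$$B(m,0,s)-B(m,h,s)\le s\Delta/4.\tag{10}$$

*The product term.* The second derivative of $\log f$ is the variance of $t$ under a reweighted distribution on $[\frac12,1]$. It is therefore at most $\frac1{16}$. As $a^2$ and $b^2$ equal $x+y\pm2mh$, Taylor's theorem and (8) give
$$4\sigma(a)\sigma(b)=\sqrt{f(a^2)f(b^2)}\le f(x+y)\,e^{xy/8}.\tag{11}$$
On the other hand,
$$f(x)-\Delta-f(x+y)=\mathbb E\Big[e^{-t(x+y)}\big(1-e^{-(1-t)x}\big)\big(e^{ty}-1\big)\Big].$$
We bound the right side from below using three facts.

- Since $t\ge\frac12$, we have $e^{ty}-1\ge e^{y/2}-1$.
- Since $0\le(1-t)x\le\frac12$, concavity gives $1-e^{-(1-t)x}\ge2(1-t)x\,(1-e^{-1/2})$.
- Reweighting by $e^{-t(x+y)}$ does not increase the mean of $t$, so $\mathbb E[(1-t)e^{-t(x+y)}]\ge(1-\frac2\pi)f(x+y)$.

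The constant $2(1-\frac2\pi)(1-e^{-1/2})$ exceeds $0.28$. Therefore
$$f(x)-\Delta-f(x+y)\ \ge\ \frac x4\big(e^{y/2}-1\big)f(x+y)\ \ge\ \big(e^{xy/8}-1\big)f(x+y),$$
where the last step uses convexity and $x/4\le1$. Together with (11), this gives
$$\sigma(m)^2-\sigma(a)\sigma(b)\ge\Delta/4.\tag{12}$$
Multiplying (12) by $s$ and subtracting (10) shows that $F(m,m,s)-F(a,b,s)\ge0$. $\square$

**Proof of Lemma 13:** Let $(a,b,s)$ be admissible, and let $m=(a+b)/2$. We have seen that $F\ge0$. If $|m|\le1$, Lemmas 15 and 14 give $F\le\epsilon^*$. If $|m|>1$, then $B\ge0$, condition (5) and the log-concavity of $\Phi$ give
$$F\le s\,\sigma(a)\sigma(b)\le\Phi(-|m|)^2\le\Phi(-1)^2<0.03<\epsilon^*.$$
In the unbiased case $a=b=0$, so $F\le\epsilon_0$. $\square$

## 6 Open Questions

Theorem 1 bounds the threshold for $k$-complete Boolean statistics from below, but we have a matching algorithm only for $k=2$. What is the threshold for $k\ge3$, or for pairwise statistics over larger domains? Theorem 10 should be useful for these problems as well, although the extremal distributions may be harder to describe.

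Our reduction runs in polynomial time for each fixed $\epsilon<\epsilon^*$, but its exponent grows as $\epsilon$ approaches $\epsilon^*$. It would be interesting to know the true running time of consistency checking just below the threshold.
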